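# Functional Dimension Reduction for a Smooth Feature Has a Polynomial Rate If and Only If the Feature Is Elicitable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one feature of the conditional law of a response, such as a quantile or the variance, depends on a functional predictor through finitely many linear indices. We determine when the span of the indices can be estimated at a polynomial rate if the rest of the conditional law is only Hölder smooth in the predictor. We consider smooth features without critical points, bounded responses with smooth positive densities, smooth nondegenerate links, and a known, nondegenerate sub-Gaussian predictor law. A polynomial rate is possible if and only if the feature is elicitable, that is, minimizes an expected loss. For Gaussian predictors with eigenvalues of order $r^{-\alpha}$ and Hölder exponent $s$, every other feature has minimax rate $(\log n)^{-\alpha s-\min(s,1)-1/2}$, up to a factor $\log\log n$ when $s>1$. Among linear combinations of quantiles, only multiples of the mean or of a single quantile admit polynomial rates.

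*Key words and phrases:* conditional quantiles, dimension reduction, elicitability, functional data analysis, minimax rates.

## 1. Introduction

In functional data analysis the predictor is a curve or a collection of curves. Fully nonparametric regression on such a predictor converges more slowly than any power of the sample size (Mas, 2012). A main purpose of dimension reduction is to restore a useful rate while keeping the model flexible.

Ferré and Yao (2003) carried the sliced inverse regression of Li (1991) over to functional predictors, and Li and Song (2022) gave an operator formulation. Chen, Tian, Huang, Lin and Liu (2023) proved that functional sliced inverse regression is minimax optimal under linearity and coverage conditions. Chen, Hall and Müller (2011) obtained polynomial rates in functional index models for the mean.

Often only one feature of the conditional law matters. Subspaces have been defined for the mean (Cook and Li, 2002), the variance (Zhu and Zhu, 2009), quantiles (Christou, 2020) and general statistical functionals (Luo, Li and Yin, 2014). Christou, Solea, Wang and Song (henceforth CSWS) introduced the central quantile subspace for functional predictors. Their estimator first reduces the *entire* conditional law to finitely many indices, because the conditional quantile is hard to estimate directly. The attraction of a targeted subspace, however, is that the rest of the law may be complicated. For which features does a reduction of that feature alone remove the curse of infinite dimension?

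We make two contributions, under the conditions of Sections 2 and 3. First, we answer this question: a polynomial rate is possible exactly for the elicitable features. For these, no initial reduction and no linearity condition is needed. For the others, no finite amount of smoothness in the predictor is enough. Second, for Gaussian predictors with polynomially decaying eigenvalues, we find the minimax exponent for every non-elicitable feature, and for every elicitable one when the link is smooth enough. For a non-elicitable feature, the index structure only squares the logarithmic error of nonparametric regression.

The closest lower bounds concern the variance with a finite-dimensional predictor, where a rough mean can imitate variance (Wang, Brown, Cai and Levine, 2008; Shen, Gao, Witten and Han, 2020; Aronow and Lopatto, 2026). See also Robins and Ritov (1997). We borrow the idea of a randomized nuisance from this work. We show that it applies to every non-elicitable smooth feature and to its subspace, and we make it sharp in infinite dimensions. The connection between elicitability and convex level sets is due to Osband (1985), Lambert, Pennock and Shoham (2008), and Steinwart, Pasin, Williamson and Zhang (2014). Noarov and Roth (2023) used it to characterize multicalibration. To our knowledge, it has not been shown to determine rates of dimension reduction.

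Sections 2 and 3 fix the setting. Section 4 describes the population geometry and the estimators. Section 5 states the main theorems, and Section 6 applies them. The proofs are in the Supplementary Material below.

## 2. Basics on Hilbert space

Let $\mathscr H$ be an infinite-dimensional separable Hilbert space. Let $X$ be a centered random element with Karhunen–Loève expansion
$$X=\sum_{r\ge1}\gamma_r^{1/2}\xi_r\psi_r,\qquad \gamma_1\ge\gamma_2\ge\dots>0,\qquad \sum_r\gamma_r<\infty .$$
We regard the standardized scores $\xi_r=\gamma_r^{-1/2}\langle x,\psi_r\rangle$ as functions of $x\in\mathscr H$. A *$k$-frame* is a family $W=(w_1,\dots,w_k)$ of orthonormal vectors in $\ell^2$. For a function of $x$, $\|\cdot\|_k$ is the $L^k$ norm under the law of $X$.

**Assumption 1.** The law of $X$ is known, and there are $K,r_0>0$ such that:

- (a) $P(|w^\top\xi|>t)\le2e^{-t^2/K}$ for all unit $w\in\ell^2$ and $t>0$;
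- (b) $\xi_{1:D}=(\xi_1,\dots,\xi_D)$ has a bounded density for each $D$;
- (c) for every $2d$-frame $W$, $W^\top\xi$ has density at least $1/K$ on the centered ball of radius $3r_0$.

Here $d$ is the number of indices, which is fixed and known. Gaussian predictors satisfy Assumption 1.

Write $s=i+\theta$, with $i\ge0$ an integer and $0<\theta\le1$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the Fréchet derivatives of orders $0,\dots,i$ and the $\theta$-Hölder constant of the $i$th derivative. Derivatives are measured in the multilinear operator norm. Products and compositions with fixed smooth functions preserve bounds on this norm, with constants that do not depend on the dimension of the domain.

## 3. Basics on Sufficient Dimension Reduction

### 3.1 Features of a distribution

A *feature* is a map $T:\mathscr P\to\mathbb R$, where $\mathscr P$ is a convex set of probability densities on $[0,1]$. A dot denotes differentiation in $y$.

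**Assumption 2.**

- (a) Each $p\in\mathscr P$ is twice continuously differentiable, with $p\ge1/K$ and $|p|,|\dot p|,|\ddot p|\le K$.
- (b) If $A$ is the affine hull of finitely many members of $\mathscr P$, then $\mathscr P\cap A$ is open in $A$ and $T$ is infinitely differentiable on it.
- (c) Each $p\in\mathscr P$ has an influence function $\varphi_p$, with $|\varphi_p|\le K$, $\int\varphi_pp=0$ and
$$\Big|T(\tilde p)-T(p)-\int\varphi_p\tilde p\,\Big|\le K\|\tilde p-p\|_\infty^2\qquad(\tilde p\in\mathscr P).$$
- (d) For each $p\in\mathscr P$ there is $\tilde p\in\mathscr P$ with $\int\varphi_p\tilde p\ne0$.

Integrating the derivative along a segment gives
$$|T(p)-T(\tilde p)|\le K\int|p-\tilde p|.\tag{3.1}$$

**Definition 1.** $T$ is *elicitable* if there is a bounded measurable loss $S$ such that, for every $p\in\mathscr P$, $T(p)$ is the unique minimizer of $\int S(t,y)p(y)\,dy$ over $t\in T(\mathscr P)$.

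### 3.2 Scalar-on-function

Let $p_x\in\mathscr P$ be the density of $Y$ given $X=x$, and put $q(x)=T(p_x)$.

**Definition 2.** Fix $s>0$, $\ell\ge2$ and $B>0$. The model $\mathscr M$ consists of the laws of $(X,Y)$ such that:

- (i) $q(x)=g(\langle\beta_1,x\rangle,\dots,\langle\beta_d,x\rangle)$, where $\|\beta_j\|_{\mathscr H}\le B$ and the indices have identity covariance;
- (ii) $\|g\|_{C^\ell}\le B$, and $\int_{|t|\le r_0}|a^\top\nabla g(t)|\,dt\ge1/B$ for all unit $a\in\mathbb R^d$;
- (iii) for each $y$, the function $x\mapsto\dot p_x(y)$ has $C^s$ norm at most $B$.

The span of $\beta_1,\dots,\beta_d$ is the *$T$-central subspace*. For a quantile, it is the subspace studied by CSWS.

The indices equal $W^\top\xi$ for the $d$-frame with entries $w_{jr}=\gamma_r^{1/2}\langle\beta_j,\psi_r\rangle$. Our loss is $\Delta(W,W')=\|WW^\top-W'W'^\top\|$, the sine of the largest principal angle. The multiple correlation used by CSWS satisfies $\Delta^2\le d-\mathrm{mcorr}\le d\Delta^2$. For $n$ independent observations, put
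$$R_n=\inf_{\widehat W}\sup_{\mathscr M}E\,\Delta(\widehat W,W).$$

Throughout, $B$ exceeds a constant depending on $T,\mathscr P,d,\ell,s$ and the law of $X$. Positive constants $c,C$ do not depend on $n$, and $n$ is large.

## 4. The $T$-central subspace

### 4.1 Population Level

Call $p\in\mathscr P$ *curved* if, along some line through $p$ in $\mathscr P$, the first derivative of $T$ at $p$ vanishes and the second does not. The next lemma is a differential version of the known characterization of elicitability.

**Lemma 1.** *Under Assumption 2, the following are equivalent: $T$ is elicitable; its level sets are convex; it has no curved point. In that case $T^{-1}(I)$ is convex for every interval $I$.*

For Gaussian $X$ and $z\in\ell^2$, put $\omega_z=\exp(z^\top\xi-|z|^2/2)$ and $E_zf=E(\omega_zf)$. Under $E_z$ the scores are shifted by $z$, and the law of $Y$ given $X$ is unchanged.

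**Lemma 2.** *Under Assumption 1, let $q,q'$ satisfy (i) and (ii), with frames $W,W'$. Then $\|q-q'\|_1\ge c\Delta(W,W')$. If $X$ is Gaussian and $\varrho\ge1$, there is also a shift $z=z(q,q')$ with $|z|\le\varrho$ such that*
$$E|q-q'|+E_z|q-q'|\ge c\min\{1,\varrho\,\Delta(W,W')\}.$$

In particular, the subspace is identified.

### 4.2 Sample Level

Let $\mathscr Q$ be the set of functions $q$ arising in $\mathscr M$. Suppose $\gamma_r\le Cr^{-\alpha}$, which always holds with $\alpha=1$.

**Lemma 3.** *Under Assumption 1, for small $\epsilon$ there is a finite $\mathscr Q_\epsilon\subset\mathscr Q$ with*
$$\log|\mathscr Q_\epsilon|\le(\epsilon^{-2/\alpha}+\epsilon^{-d/\ell})\log^C(1/\epsilon)$$
*such that each $q\in\mathscr Q$ has a representative $q^\circ\in\mathscr Q_\epsilon$ with $P(|q-q^\circ|>\epsilon)\le\epsilon^2$. In particular, $\|q-q^\circ\|_2\le C\epsilon$.*

Both of our estimators select a member of $\mathscr Q_\epsilon$ and report its frame. They serve to establish rates and are not computationally efficient.

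For an elicitable feature, the laws compatible with a given $q$ form a convex set. Such sets can be tested against one another however large they are, following Birgé (1983) and Le Cam (1986). This estimator is constructed in Section S2.

For a general feature and Gaussian $X$, we estimate $p_x$ by a Hermite expansion and correct the plug-in value with the influence function. We then select by minimum distance, as in Yatracos (1985). Doing this under shifts of length of order $\sqrt{\log n}$ gains that factor in the subspace error. This estimator is constructed in Section S5.

## 5. Asymptotic Theory

**Theorem 1.** *Under Assumptions 1 and 2, for every $s>0$, $\ell\ge2$ and $d\ge1$,*
$$R_n=O(n^{-c})\ \text{ for some }c>0\quad\Longleftrightarrow\quad T\text{ is elicitable}.$$
*If $T$ is elicitable and $\gamma_r\le Cr^{-\alpha}$, then*
$$R_n\le n^{-1/\{2+\max(2/\alpha,\,d/\ell)\}}\log^Cn,$$
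*even if condition (iii) is dropped. If $T$ is not elicitable, then $n^cR_n\to\infty$ for every $c>0$.*

For the sharp results, put $\bar s=\min(s,1)$ and
$$\delta_n=(\log n)^{-(\alpha s+\bar s)/2},\qquad \iota_n=\begin{cases}1,&s\le1,\\ \log\log n,&s>1.\end{cases}$$

**Theorem 2.** *Let Assumption 2 hold. Let $X$ be Gaussian with known covariance and $\gamma_r\asymp r^{-\alpha}$, $\alpha>1$.*

*(a) If $T$ is not elicitable, then*
$$\frac{c\,\delta_n^2}{\iota_n\sqrt{\log n}}\le R_n\le\frac{C\,\delta_n^2}{\sqrt{\log n}}.$$

*(b) If $T$ is elicitable and $\ell\ge\alpha d/2$, then*
$$c\,n^{-\alpha/(2\alpha+2)}\le R_n\le n^{-\alpha/(2\alpha+2)}\log^Cn.$$

Thus, for smooth links, the feature affects the exponent only through whether it is elicitable.

The next theorem measures what the index structure is worth for estimating $q$ itself. Let $R_n^{\rm index}$ be the minimax value of $E\|\hat q-q\|_1$ over $\mathscr M$. Let $R_n^{\rm full}$ be its minimax value when only (iii) is imposed.

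**Theorem 3.** *Under the assumptions of Theorem 2(a),*
$$c\,\delta_n/\sqrt{\iota_n}\le R_n^{\rm full}\le C\delta_n,\qquad c\,\delta_n^2/\iota_n\le R_n^{\rm index}\le C\delta_n^2 .$$

**Remark 1.** For non-elicitable $T$, the lower bounds on $R_n$ use one analytic link and two frames supported on the first $d+1$ eigenfunctions. Knowing the link, or knowing that the index functions lie in this finite-dimensional space, does not help.

**Remark 2.** The same proof applies to a sub-Gaussian predictor in $\mathbb R^D$, $D>d$, with bounded density. It gives $R_n\ge n^{-4s/D}\log^{-C}n$ for every non-elicitable $T$ satisfying Assumption 2. Uniform root-$n$ estimation of the subspace of Luo, Li and Yin (2014) is then impossible when $D>8s$.

## 6. Application

For $M>1$, let $\mathscr P_M$ be the set of infinitely differentiable densities on $[0,1]$ with $p>1/M$ and $|p|,|\dot p|,|\ddot p|<M$. Write $Q_u(p)$ for the $u$th quantile.

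**Corollary 1.** *Let $\mathscr P=\mathscr P_M$ and $T(p)=\int Q_u(p)\,\mu(du)$, where $\mu$ is a nonzero finite signed measure on $(0,1)$. Then Assumption 2 holds. Under Assumption 1, $R_n$ decays polynomially if and only if $T$ is a multiple of the mean or of a single quantile.*

Kou and Peng (2016) and Wang and Ziegel (2015) proved the corresponding statement about elicitability for distortion risk measures, on other domains.

Expected shortfall, interquantile ranges, trimmed means and Gini's mean difference therefore admit no polynomial rate. The same holds for the variance, whose second derivative in direction $h$ is $-2(\int yh)^2$. For example, let $X$ be Brownian motion and $d=s=1$. The minimax rate for a quantile subspace is $n^{-1/3}$, up to logarithms. For the expected shortfall subspace it is $(\log n)^{-7/2}$.

## Supplementary Material

### S1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Expected loss is linear in $p$, so an elicitable feature has convex level sets. At a curved point, $T$ has a strict local extremum along a line. It then takes equal values on the two sides of that point, so some level set is not convex.

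Suppose now that there is no curved point. Consider a segment $p+\lambda h$, $0\le\lambda\le1$, and the closed set of $\lambda$ at which the derivative of $T$ along it vanishes. Let $\lambda_0$ belong to this set. By Assumption 2(d), some direction $h_2$ has nonzero derivative at $p+\lambda_0h$.

In the plane $p+\lambda_0h+\theta_1h+\theta_2h_2$, the level curve through the origin is locally a graph $\theta_2=\phi(\theta_1)$ with $\phi(0)=\phi'(0)=0$. Differentiating twice gives
$$\phi''\,\partial_2T=-\nabla^2T[(1,\phi'),(1,\phi')].$$
The right side vanishes, because $(1,\phi')$ is tangent to the level curve and no point is curved. Hence $\phi\equiv0$ locally, and our set of $\lambda$ is also open.

The derivative along a segment therefore vanishes everywhere or nowhere. So $T$ is monotone on segments, preimages of intervals are convex, and
$$\operatorname{sign}\int\varphi_p\tilde p=\operatorname{sign}\{T(\tilde p)-T(p)\}.$$
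Choose $p_j$ such that the values $t_j=T(p_j)$ are dense in the interval $T(\mathscr P)$. By the sign identity, the loss $S(t,y)=-\sum_j2^{-j}\varphi_{p_j}(y)1\{t>t_j\}$ elicits $T$. ∎

**Proof of Lemma 2.** Assume $\Delta=\Delta(W,W')>0$. The singular value decomposition of $(I-W'W'^\top)W$ gives unit vectors $a\in\mathbb R^d$ and $u\in\operatorname{span}(W,W')$ with $W'^\top u=0$ and $W^\top u=\Delta a$. By (ii) and Taylor's formula, there is a constant $r_1\in(0,r_0]$ such that
$$\int_{|t|\le r_0}|g(t+ra)-g(t)|\,dt\ge r/(2B)\qquad(0\le r\le r_1).\tag{S.1}$$

View $q,q'$ as functions on a $2d$-dimensional space containing both frames. The function $q'$ is invariant under shifts along $u$. So Assumption 1(c) and (S.1) give
$$2K\|q-q'\|_1\ge\int_{|v|\le2r_0}|q(v+r_1u)-q(v)|\,dv\ge c\Delta .$$

For Gaussian $X$, take $z=\min(\varrho,r_1/\Delta)u$. The same invariance gives
$$E|q-q'|+E_z|q-q'|\ge E|g(W^\top\xi+W^\top z)-g(W^\top\xi)|.$$
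Now apply (S.1) with $r=\min(\varrho\Delta,r_1)$. ∎

**Proof of Lemma 3.** Put $L=C\sqrt{\log(1/\epsilon)}$. Since $\sum_{r>D}w_{jr}^2\le B^2\gamma_{D+1}$, the admissible $w_j$ can be partitioned into cells of diameter $c\epsilon/L$, with log-cardinality at most $C(L/\epsilon)^{2/\alpha}\log(L/\epsilon)$.

The links can be partitioned into cells of uniform diameter $\epsilon/2$ on $[-L,L]^d$, with log-cardinality at most $CL^d\epsilon^{-d/\ell}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Take one member of $\mathscr Q$ from each nonempty product cell. Two members of a cell differ by at most $\epsilon$, unless one of $2d$ standardized linear forms in $\xi$ exceeds $L$ in absolute value. By Assumption 1(a), this has probability at most $\epsilon^2$. ∎

### S2. The upper bound for elicitable features

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following theorem (Le Cam, 1986, Section 16.4). If two dominated convex sets of laws are at $d_H$-distance at least $\epsilon$, then some test based on $n$ observations has both error probabilities at most $2e^{-n\epsilon^2/2}$, uniformly over the two sets.

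For $q\in\mathscr Q_\epsilon$, let $\mathscr C_q$ consist of the laws with the given marginal for $X$ such that $p_x\in\mathscr P$ and $|T(p_x)-q(x)|\le\epsilon$ for all $x$. This set is convex by Lemma 1.

Let $\mathscr C_q^+$ consist of the laws dominated by $P_X\otimes dy$ that lie within distance $2\epsilon$ of a member of $\mathscr C_q$. It is convex because $d_H^2$ is jointly convex.

For $P\in\mathscr C_q$ and $P'\in\mathscr C_{q'}$, (3.1) gives $|q(x)-q'(x)|\le2\epsilon+2Kd_H(p_x,p'_x)$. Hence
$$\|q-q'\|_2\le2\epsilon+2Kd_H(P,P').$$
So $\mathscr C_q^+$ and $\mathscr C_{q'}^+$ are at distance at least $\epsilon$ whenever $\|q-q'\|_2\ge(10K+2)\epsilon$. Test every such pair. Let $\hat q$ be a member that wins all its tests, or any member if there is none.

Let $q^\circ$ represent the true $q$. On the set $\{|q-q^\circ|>\epsilon\}$, replace the true conditional density by that of a law whose feature function is $q^\circ$. This produces a member of $\mathscr C_{q^\circ}$ within distance $\sqrt2\epsilon$ of the true law, which therefore lies in $\mathscr C_{q^\circ}^+$.

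With probability at least $1-2|\mathscr Q_\epsilon|e^{-n\epsilon^2/2}$, $q^\circ$ wins all its tests, and then $\|\hat q-q\|_2\le C\epsilon$. For
$$\epsilon=n^{-1/\{2+\max(2/\alpha,d/\ell)\}}\log^Cn,$$
Lemma 3 makes this probability at least $1-1/n$. Lemma 2 now gives the upper bounds in Theorems 1 and 2(b). Condition (iii) was not used. ∎

### S3. A smooth random function with nearly independent values

Let $X_0,\dots,X_n$ be independent copies of $X$. Let $D\le\lceil\log n\rceil$ and $b\in(0,1]$ be such that $\lambda=b\gamma_D^{1/2}\to0$ and
$$P\Big\{\min_{j\ne k}|\xi_{1:D}(X_j)-\xi_{1:D}(X_k)|^2\ge6b^2\log n\Big\}\to1.\tag{S.2}$$
Put $\Gamma^2=D\log(b^{-1}\log n)$ and
$$A_n=\begin{cases}(\lambda/\sqrt{\log n})^s,&s\le1,\\ \lambda^s/\Gamma,&s>1.\end{cases}$$

**Lemma 4.** *There are a random function $U$ on $\mathscr H$, independent of the $X_j$, and a symmetric random variable $\zeta$ with the following properties. The constants depend only on $s$.*

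- *(a) $|U|,|\zeta|\le\lambda^s$, and $P(|\zeta|\ge cA_n)\ge0.9$.*
- *(b) $P(\|U\|_{C^s}\le C)\ge0.9$.*
- *(c) The laws of $(X_j,U(X_j))_{j\le n}$ and $(X_j,\zeta_j)_{j\le n}$ are at total variation distance $o(1)$. Here the $\zeta_j$ are independent copies of $\zeta$, independent of the $X_j$.*

*Proof.* Let $G$ be the centered Gaussian field on $\mathbb R^D$ with covariance $e^{-|v-v'|^2/2}$. Its spectral measure is standard normal. So the process $\nabla^kG(v)[u,\dots,u]$, $|u|\le1$, has variance at most $C_k$ and canonical metric at most $C_k(|v-v'|+|u-u'|)$, with $C_k$ independent of $D$. Dudley's entropy bound and polarization give
$$E\sup_{|v|\le r}\|\nabla^kG(v)\|\le C_k\sqrt{D\log(2+r)}.\tag{S.3}$$

The linear map $\pi(x)=\xi_{1:D}(x)/b$ has norm $1/\lambda$. Let $N$ be standard normal. Let $\chi$ be a fixed smooth function of $|v|^2$ with values in $[0,1]$, equal to one for $|v|\le1$ and to zero for $|v|\ge2$.

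*Case $s>1$.* Put $r=b^{-1}\log^2n$ and
$$U(x)=\lambda^s\chi\{\pi(x)/r\}\sin[G\{\pi(x)\}/\Gamma],\qquad\zeta=\lambda^s\sin(N/\Gamma).$$
By (S.3) and Markov's inequality, with probability at least $0.9$ we have $\|\nabla^kU\|\le C\lambda^{s-k}$ everywhere, for all $k\le\lceil s\rceil$. Interpolating between the last two orders gives (b). By Assumption 1(a), with probability tending to one the cutoff equals one at every $X_j$.

*Case $s\le1$.* Put $L=C\sqrt{\log n}$, and let $\Omega$ be the open set of $v$ with $\max_{|u|\le1}|\nabla G(v+u)|<L$. Stationarity, (S.3) and Gaussian concentration give $P(v\notin\Omega)\le n^{-2}$ for every $v$.

On $\Omega$, the function $\sin G$ is $L$-Lipschitz. Indeed, the gradient bound handles distances up to one, and $L\ge2$ handles larger distances. Extend it by
$$F(v)=\inf_{v'\in\Omega\cap\mathbb Q^D}\{\sin G(v')+L|v-v'|\},$$
truncated to $[-1,1]$. Put $U=A_nF\circ\pi$ and $\zeta=A_n\sin N$. The $s$-Hölder constant of $U$ is at most $2A_n(L/\lambda)^s\le C$, which gives (b). With probability tending to one, every $\pi(X_j)$ lies in $\Omega$.

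In both cases, (a) follows by considering the event $0.01\le|N|\le3$.

For (c), condition on a design in the event (S.2). The Gaussian vector $(G\{\pi(X_j)\})_{j\le n}$ has unit variances and correlations at most $n^{-3}$. Its Kullback–Leibler divergence from the standard normal law is therefore $O(n^{-4})$. With probability tending to one, each $U(X_j)$ is the same function of $G\{\pi(X_j)\}$ as $\zeta$ is of $N$. ∎

We use two choices of $(D,b)$.

*General predictor.* Fix $D$ and take $b=n^{-2/D}/\log n$. Assumption 1(b) and a union bound give (S.2), and
$$A_n^2\ge n^{-4s/D}\log^{-C}n.\tag{S.4}$$

*Gaussian predictor with $\gamma_r\asymp r^{-\alpha}$.* Take $D=\lceil\log n\rceil$ and $b$ a small constant. Then $P(\chi^2_D\le3b^2D)\le(3eb^2)^{D/2}\le n^{-3}$, so (S.2) holds, and
$$A_n^2\asymp\delta_n^2/\iota_n.\tag{S.5}$$

### S4. Lower bounds

**Proposition 1.** *Let Assumptions 1(a) and 2 hold, and let $(D,b)$ be as in Section S3. If $T$ is not elicitable, then $R_n\ge cA_n^2/\sqrt{\log n}$.*

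*Proof. Step 1: curved level sets.* By Lemma 1 there is a curved point $p_0$, with direction $h_1$. Choose a direction $h_2$ with nonzero derivative at $p_0$, and put $t_0=T(p_0)$. The implicit function theorem gives $\eta>0$ and a smooth $\phi$ such that
$$p_{[\theta,t]}=p_0+\theta h_1+\phi(\theta,t)h_2\in\mathscr P,\qquad T(p_{[\theta,t]})=t,$$
for $|\theta|,|t-t_0|\le2\eta$. Curvature gives $\phi_{\theta\theta}(0,t_0)\ne0$. Shrinking $\eta$, we may assume that $\phi_{\theta\theta}$ does not vanish on this square.

*Step 2: exchanging level for amplitude.* Let $\sigma^2=E\zeta^2$, so that $cA_n^2\le\sigma^2\to0$. For $v\in[1/2,2]$, $|t-t_0|\le\eta$ and $|u|\le1$, define
$$\Phi_n(v,t,u)=\sigma^{-2}\{E\phi(v\zeta,t+\sigma^2u)-E\phi(\zeta,t)\}.$$
Since $E\zeta=0$,
$$E\phi(v\zeta,t)=\phi(0,t)+v^2E\Big\{\zeta^2\int_0^1(1-r)\phi_{\theta\theta}(rv\zeta,t)\,dr\Big\}.$$
Also $|\zeta|\le\lambda^s\to0$. Hence $\Phi_n$ converges uniformly, with all its derivatives, to
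$$\tfrac12(v^2-1)\phi_{\theta\theta}(0,t)+u\,\phi_t(0,t).$$

The $v$-derivative of this limit is bounded away from zero. For $|u|$ at most a constant $u_0>0$, the limit has opposite signs at $v=1/2$ and $v=2$. So, for large $n$, there is a function $V(t,u)\in[1/2,2]$, with derivatives of each order bounded uniformly in $n$, such that
$$E\phi\{V(t,u)\zeta,\ t+\sigma^2u\}=E\phi(\zeta,t)\qquad(|u|\le u_0).\tag{S.6}$$

*Step 3: two hypotheses.* Put $g_0(t)=t_0+(\eta/d)\sum_{j=1}^d\sin t_j$. It satisfies (ii) for large $B$. Define
$$q_0=g_0(\xi_1,\dots,\xi_d),\qquad q_1=g_0(\xi_1\cos\vartheta+\xi_{d+1}\sin\vartheta,\ \xi_2,\dots,\xi_d).$$
Their frames are at distance $\sin\vartheta$.

Take $\rho=C\sqrt{\log n}$, so that with probability tending to one $|\xi_{1:d+1}(X_j)|\le\rho$ for all $j$. Put $\vartheta=c\sigma^2/\rho$ and
$$u(x)=\chi(\xi_{1:d+1}/\rho)\{q_1(x)-q_0(x)\}/\sigma^2 .$$
On the support of the cutoff, $q_1-q_0$ and each of its derivatives are $O(\vartheta\rho)$. Thus $|u|\le u_0$ for small $c$, and the derivatives of $u$ are bounded uniformly in $n$.

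Draw $U$ from Lemma 4 and set
$$p^0_x=p_{[U(x),\,q_0(x)]},\qquad p^1_x=p_{[V\{q_0(x),u(x)\}U(x),\ q_1(x)]}.$$
For every realization of $U$, we have $T(p_x^k)=q_k(x)$ for all $x$ and $k=0,1$. On the event in Lemma 4(b), the coefficients of $h_1$ and $h_2$ have bounded $C^s$ norms, so both laws belong to $\mathscr M$. The required size of $B$ does not depend on $n$, $D$ or $b$.

*Step 4: the mixtures agree.* By Lemma 4(c), replacing each $U(X_j)$ by $\zeta_j$ changes the law of the data by $o(1)$ in total variation, under either hypothesis. After this replacement the responses are independent given the design, with densities obtained by averaging over $\zeta$.

The coefficient of $h_1$ averages to zero under both hypotheses. By (S.6), the averaged coefficients of $h_2$ agree wherever $|\xi_{1:d+1}|\le\rho$. The two mixture laws of the data are therefore at distance $o(1)$.

For any estimator, the probabilities of an error of at least $\frac12\sin\vartheta$ under the two mixtures sum to at least $1-o(1)$. Each prior gives $\mathscr M$ probability at least $0.9$. So some law in $\mathscr M$ has error probability at least $1/3$. ∎

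Proposition 1 and (S.4), with $D$ arbitrarily large, complete the proof of Theorem 1. With $D$ fixed they give Remark 2. Proposition 1 and (S.5) give the lower bound in Theorem 2(a).

**Lower bounds in Theorem 3.** For $R_n^{\rm index}$, repeat Steps 3 and 4 with $q_1=q_0+u_0\sigma^2$ and $u\equiv u_0$. Then $\|q_1-q_0\|_1\ge cA_n^2$.

For $R_n^{\rm full}$, take $p_x=p_0+U(x)h_2$ and evaluate an estimator at the independent point $X_0$. By Lemma 4(c), at a cost $o(1)$ in probability we may treat $U(X_0)$ as a copy of $\zeta$, independent of $X_0$ and the data.

The map $\theta\mapsto T(p_0+\theta h_2)$ has nonzero derivative at zero. By symmetry and Lemma 4(a), $|\hat q(X_0)-q(X_0)|\ge cA_n$ with probability at least $0.45-o(1)$. Removing the event on which Lemma 4(b) fails leaves probability at least $1/3$. Thus $R_n^{\rm full}\ge cA_n$. ∎

**Lower bound in Theorem 2(b).** Along a line in $\mathscr P$ on which $T$ has nonzero derivative, parametrize the densities smoothly by $t=T(p)$, for $|t-t_0|\le\eta$. Use these as the conditional densities, with the link $g_0$.

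Put $D=\lceil n^{1/(\alpha+1)}\rceil$ and $\vartheta^2=cD/n$. Keep the indices $\xi_2,\dots,\xi_d$, and let the first index be
$$\sqrt{1-\vartheta^2}\,\xi_1+\vartheta D^{-1/2}\sum_{D<r\le2D}\varepsilon_r\xi_r,\qquad\varepsilon_r=\pm1 .$$
Then $\|\beta_1\|_{\mathscr H}^2\le\gamma_1^{-1}+\vartheta^2/\gamma_{2D}\le C$, so all these laws lie in $\mathscr M$.

The Varshamov–Gilbert bound gives $2^{D/8}$ sign vectors whose frames are at mutual distance at least $c\vartheta$. Since the densities are bounded below, the pairwise Kullback–Leibler divergences of the samples are at most $Cn\vartheta^2$. For a small constant in $\vartheta$, Fano's inequality gives $R_n\ge c\vartheta$ (Tsybakov, 2009, Chapter 2). ∎

### S5. The logarithmic upper bounds

In this section $X$ is as in Theorem 2, and $H_\nu$ are the orthonormal Hermite polynomials in the scores. Adcock, Griebel and Maier (2024) studied Hermite approximation of Lipschitz operators. We need the sharp order for scalar functions of any Hölder smoothness.

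**Lemma 5.** *For each integer $D\ge2$ there is a set $\mathscr N_D$ of at most $e^{CD}$ multi-indices such that, whenever $\|f\|_{C^s}\le1$,*
$$\sum_{\nu\notin\mathscr N_D}\{E(fH_\nu)\}^2\le CD^{-\alpha s-\bar s}.$$

*Proof. Step 1: one block of coordinates.* Write $s=i+\theta$ as in Section 2. Let $f$ be a function on $\mathbb R^m$ whose $i$th derivative has $\theta$-Hölder constant at most one. Write $f_{>k}$ for its Hermite component of degree greater than $k$, and use the standard Gaussian $L^2$ norm. We claim that
$$\|f_{>k}\|^2\le C(m/k)^s\,m^{-\bar s}\qquad(k\ge\lceil s\rceil).\tag{S.7}$$

Suppose $s\le1$. The function $\tilde f(v)=\inf_{v'}\{f(v')+t^{s-1}|v-v'|\}$ is $t^{s-1}$-Lipschitz and within $t^s$ of $f$. Also $k\|\tilde f_{>k}\|^2\le E|\nabla\tilde f|^2$. Taking $t=k^{-1/2}$ gives (S.7).

Suppose $s>1$. Each of the $m^{i-1}$ vector fields $F=\nabla\partial_{r_1}\cdots\partial_{r_{i-1}}f$ has $\theta$-Hölder constant at most one in Euclidean norm. Let $v,v'$ be standard Gaussian vectors with cross-covariance $e^{-1/k}I$, and let $F_N$ be the component of $F$ of degree $N$. Then
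$$c\|F_{>k-i}\|^2\le2\sum_N(1-e^{-N/k})\|F_N\|^2=E|F(v)-F(v')|^2\le(2m/k)^\theta .$$
On the other hand, differentiating the Hermite expansion gives
$$\sum_F\|F_{>k-i}\|^2=\sum_{N>k}N(N-1)\cdots(N-i+1)\|f_N\|^2\ge ck^i\|f_{>k}\|^2 .$$
Together these give $\|f_{>k}\|^2\le Ck^{-i}m^{i-1}(m/k)^\theta$, which is (S.7).

*Step 2: combining blocks.* Return to $f$ on $\mathscr H$. For $m=1,2,4,\dots,2^J$, where $J=\lceil C\log D\rceil$, consider the block of coordinates $m\le r<2m$. Put
$$k_m=\lceil s\rceil+\lceil m(D/m)^{a_m}\rceil,\qquad a_m=\begin{cases}\alpha+2,&m\le D,\\ \alpha,&m>D.\end{cases}$$
Let $\mathscr N_D$ consist of the multi-indices supported on these blocks that have total degree at most $k_m$ in block $m$.

Apply (S.7) in one block, conditionally on all other coordinates. In the scores of block $m$, the Hölder constant is at most $\gamma_m^{s/2}$. So the squared coefficients that violate a block constraint sum to at most
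$$C\sum_m\gamma_m^s(m/k_m)^sm^{-\bar s}\le CD^{-\alpha s-\bar s}\Big\{\sum_{m\le D}(m/D)^{2s-\bar s}+\sum_{m>D}(D/m)^{\bar s}\Big\}.$$
Both sums in braces are bounded, because $m$ is dyadic.

The coefficients that involve later coordinates contribute at most $C(\sum_{r\ge2^{J+1}}\gamma_r)^{\bar s}$. This is at most $CD^{-\alpha s-\bar s}$ if the constant in $J$ is large.

Finally,
$$\log|\mathscr N_D|=\sum_m\log\binom{m+k_m}{m}\le C\sum_{m\le D}m\log\frac{eD}{m}+C\sum_{m>D}k_m\log\frac{em}{D}\le C(D+J^2)\le CD .\ ∎$$

**Upper bounds in Theorems 2(a) and 3.** Split the sample in half, and estimate expectations by the median of $\lfloor\sqrt n\rfloor$ block means. Consider any family of at most $\exp(n^{1/3})$ functions with second moments at most $n^{1/10}$. By the inequalities of Chebyshev and Hoeffding, all their expectations are estimated within $Cn^{-1/5}$, with probability $1-O(1/n)$. We work on these events. Their complements contribute $O(1/n)$ to the risks.

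Fix $\kappa\in(0,1/100)$ so small that $\log|\mathscr Q_\epsilon|\le n^{1/4}$ for $\epsilon=n^{-\kappa}$. Put $\varrho^2=\kappa\log n$. Let $\mathscr Z$ consist of zero and the shifts that Lemma 2 assigns to pairs in $\mathscr Q_\epsilon$. Then $E\omega_z^2\le n^\kappa$ for $z\in\mathscr Z$.

*Step 1: pilot estimates.* Choose $D\asymp\log n$ with $|\mathscr N_D|\le n^\kappa$, and put $e_l(y)=\sqrt2\sin(\pi ly)$. From the first half of the sample, estimate
$$-E\{(\omega_z\wedge n^{2\kappa})H_\nu(\xi-z)\,\dot e_l(Y)\},\qquad z\in\mathscr Z,\ \nu\in\mathscr N_D,\ l\le n^\kappa.$$
The second moments are at most $Cn^{4\kappa}$, because $E\{\omega_zH_\nu^2(\xi-z)\}=1$.

By integration by parts in $y$, these numbers are the coefficients of $\min(1,n^{2\kappa}/\omega_z)\,\dot p_x(y)$ in the basis $H_\nu(\xi-z)e_l(y)$. This basis is orthonormal under $E_z\otimes dy$. Let $\hat f^z$ be the estimated series. Its squared error as an estimate of $\dot p_x(y)$ has four sources:

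- Estimating the coefficients contributes $O(n^{2\kappa-2/5})$.
- Truncating the weight contributes $O(n^{-\kappa})$, since $E_z1\{\omega_z>n^{2\kappa}\}\le n^{-\kappa}$.
- Truncating in $l$ contributes $O(n^{-\kappa})$, since the sine coefficients of $\dot p_x$ are $O(1/l)$ by Assumption 2(a).
- Truncating in $\nu$ contributes $O(\delta_n^2)$. This is Lemma 5 for each $y$, since translation preserves $C^s$ norms.

Fix a countable subset of $\mathscr P$ whose derivatives are dense, in $L^2[0,1]$, among those of $\mathscr P$. Let $\hat p^z_x$ be its first member whose derivative minimizes the distance to $\hat f^z(x,\cdot)$ up to $\delta_n$. The difference of two densities vanishes somewhere, so its supremum is at most the $L^2$ norm of its derivative. Hence
$$E_z\|\hat p^z_X-p_X\|_\infty^2\le C\delta_n^2\qquad(z\in\mathscr Z).\tag{S.8}$$
For $z=0$ this step uses neither (i) nor (ii). By (3.1), the estimator $T(\hat p^0_x)$ then gives $R_n^{\rm full}\le C\delta_n$.

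*Step 2: bias correction.* Condition on the first half of the sample, and put
$$O_z=T(\hat p_X^z)+\varphi_{\hat p^z_X}(Y).$$
This variable is bounded. By Assumption 2(c) and (S.8),
$$E_z\big|E(O_z\mid X)-q(X)\big|\le C\delta_n^2.\tag{S.9}$$

*Step 3: selection.* From the second half, estimate $E\{\omega_zO_z\operatorname{sign}(q_1-q_2)\}$ for all $z\in\mathscr Z$ and $q_1,q_2\in\mathscr Q_\epsilon$. Choose $\hat q\in\mathscr Q_\epsilon$ to minimize the largest discrepancy between these estimates and the known numbers $E_z\{\hat q\operatorname{sign}(q_1-q_2)\}$.

By the Cauchy–Schwarz inequality, $E_z|q-q^\circ|\le Cn^{-\kappa/2}$. With (S.9), this shows that $q^\circ$ has discrepancy at most $C\delta_n^2$, and therefore so does $\hat q$. Taking $(q_1,q_2)=(\hat q,q^\circ)$ gives
$$E_z|\hat q-q^\circ|\le C\delta_n^2\qquad(z\in\mathscr Z).$$

The case $z=0$ gives $R_n^{\rm index}\le C\delta_n^2$. The second part of Lemma 2 gives $\Delta(\widehat W,W^\circ)\le C\delta_n^2/\varrho$, where $W^\circ$ is the frame of $q^\circ$. Its first part gives $\Delta(W^\circ,W)\le Cn^{-\kappa}$. Hence $R_n\le C\delta_n^2/\sqrt{\log n}$. ∎

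### S6. Proof of Corollary 1

Assumption 2(a) is immediate, and 2(b) follows from the implicit function theorem, uniformly in $u$.

Write $Q_u$ and $\tilde Q_u$ for the quantiles of $p$ and $\tilde p$. We have $|\tilde Q_u-Q_u|\le M\|\tilde p-p\|_\infty$, and so
$$u-\int_0^{Q_u}\tilde p=\int_{Q_u}^{\tilde Q_u}\tilde p=p(Q_u)(\tilde Q_u-Q_u)+O(\|\tilde p-p\|_\infty^2),$$
uniformly in $u$. This gives 2(c), with
$$\varphi_p(y)=\int\frac{u-1\{y\le Q_u\}}{p(Q_u)}\,\mu(du).$$
The distributional derivative of $\varphi_p$ is a nonzero measure, which gives 2(d).

Multiples of the mean or of a quantile have convex level sets. Conversely, suppose that $T$ has no curved point. For $H\in C_c^\infty(0,1)$, the distribution function $y+\lambda H(y)$ has quantiles
$$u-\lambda H(u)+\lambda^2H(u)H'(u)+O(\lambda^3).$$
Put $\Lambda(H)=\int H\,d\mu$. Since the uniform density is not curved, $\int HH'\,d\mu=0$ whenever $\Lambda(H)=0$. By polarization, there is a linear form $\tilde\Lambda$ with
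$$\int(H_1H_2)'\,d\mu=\Lambda(H_1)\tilde\Lambda(H_2)+\tilde\Lambda(H_1)\Lambda(H_2).\tag{S.10}$$

Suppose that the support of $\mu$ contains three points. Choose $H_1,H_2,H_3$ with disjoint supports and $\Lambda(H_j)=1$. Applying (S.10) to the three pairs gives $\tilde\Lambda(H_j)=0$ for each $j$.

The support of a test function of small enough diameter misses the support of some $H_j$. By (S.10), $\tilde\Lambda$ vanishes on such a function. A partition of unity then gives $\tilde\Lambda=0$. Every test function is a product of two test functions, so (S.10) shows that $\mu$ has zero distributional derivative. Thus $\mu$ is a multiple of Lebesgue measure, and $T$ is a multiple of the mean.

Suppose that the support consists of exactly two points. We can prescribe nonzero values of $H$ there with $\Lambda(H)=0$, and choose its slopes so that $\int HH'\,d\mu\ne0$. This is a contradiction.

In the remaining case $\mu$ is a point mass. Lemma 1 and Theorem 1 finish the proof. ∎

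## References

Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Annals of Statistics* **39**, 1720–1747.

Chen, R., Tian, S., Huang, D., Lin, Q., and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Christou, E. (2020). Central quantile subspace. *Statistics and Computing* **30**, 677–695.

Christou, E., Solea, E., Wang, S., and Song, J. Sufficient dimension reduction for the conditional quantiles of functional data. *Statistica Sinica*, doi:10.5705/ss.202024.0211.

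Cook, R. D., and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics* **30**, 455–474.

Ferré, L., and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–488.

Kou, S., and Peng, X. (2016). On the measurement of economic tail risk. *Operations Research* **64**, 1056–1072.

Lambert, N., Pennock, D., and Shoham, Y. (2008). Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li, B., and Song, J. (2022). Dimension reduction for functional data based on weak conditional moments. *Annals of Statistics* **50**, 107–128.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Luo, W., Li, B., and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Annals of Statistics* **42**, 382–412.

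Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* **6**, 1745–1778.

Noarov, G., and Roth, A. (2023). The statistical scope of multicalibration. *International Conference on Machine Learning*.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* **48**, 3589–3618.

Steinwart, I., Pasin, C., Williamson, R., and Zhang, S. (2014). Elicitation and identification of properties. *Conference on Learning Theory*.

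Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* **36**, 646–664.

Wang, R., and Ziegel, J. F. (2015). Elicitable distortion risk measures: a concise proof. *Statistics and Probability Letters* **100**, 172–175.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* **13**, 768–774.

Zhu, L.-P., and Zhu, L.-X. (2009). Dimension reduction for conditional variance in regressions. *Statistica Sinica* **19**, 869–883.
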